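# Think Locally: Tight Chromatic Regret Bounds for Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits whose arms are the vertices of a graph $G$ and whose rewards are linear in a known orthonormal representation of $G$. Shreyas, Saha and Bhattacharyya proved regret $O(r\sqrt{T\log T})$ at rank $r$, and hence $O(\chi(\overline G)\sqrt{T\log T})$ at the minimum rank $d^*\le\chi(\overline G)$. The best current linear bandit bound that is free of the number of arms is $O(r\sqrt T)$. We prove, for every graph and every representation, the bound
$$O\Big(\big(\sqrt{d^*\psi}+r-d^*\big)\sqrt T\Big),$$
where $\psi\le d^*$ is the largest orthonormal rank of the neighborhood of a clique. We also prove a matching lower bound, up to an absolute constant, for all values of these parameters. For every geometric graph in fixed dimension, the minimax regret at minimum rank is therefore $\Theta(\sqrt{\chi(\overline G)T})$. If we know only that neighborhoods of single vertices have rank at most $\kappa$, then $\sqrt\psi$ can be replaced by $\kappa\log(2d^*)$. A topological construction shows that this linear dependence on $\kappa$ is necessary.

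## 1 Introduction

A similarity graph on the arms of a bandit problem should make learning faster. Shreyas, Saha and Bhattacharyya [16] measured this gain by a classical invariant: the chromatic number $\chi(\overline G)$ of the complement, which is the number of cliques needed to cover $G$. Their upper bound is $O(\chi(\overline G)\sqrt{T\log T})$. Their lower bound, for particular graphs, is $\Omega(\sqrt{\chi(\overline G)T})$.

**Problem Statement.** Each of the $N$ vertices carries a unit vector, and non-adjacent vertices carry orthogonal vectors. Mean rewards are an unknown linear function of these vectors. *Which power of $\chi(\overline G)$ is correct, and what property of the graph decides it?*

**Related Works.** Theorem 8 and Corollary 11 of [16] use the graph only to bound the rank $r$, so progress on linear bandits improves them. Wang [19] and Gopalan [4] obtain expected regret $O(r\sqrt T)$. The single-context case of Ito's result [8] gives $O(\sqrt{rT\log(eN/r)})$. On large graphs, both leave a gap of order $\sqrt r$ above the general lower bound $\sqrt{rT}$ (see Ma and Scarlett [12]).

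Wagenmaker, Katz-Samuels and Jamieson [18] bound regret by a Gaussian width, with additional logarithmic factors. They do not relate this width to a graph, and it has order $\sqrt{r\log r}$ already for an orthonormal basis.

Maiti, Xu and Jamieson [13] show that a union of orthogonal balls is unexpectedly easy for pure exploration, because the optimal value of a ball is cheap to estimate. Meisami [14] shows that even the cube allows a logarithmic saving, and asks whether harder sets exist. Our lower bound needs such a set, and we construct one.

**Our results.**

- We prove regret $O\big((\sqrt{d^*}\min\{\sqrt\psi,\kappa\log(2d^*)\}+r-d^*)\sqrt T\big)$ under the hypotheses of [16, Theorem 8] (Theorem 9). This is never worse than $O(r\sqrt T)$. It can be smaller than all of the bounds in [4, 8, 16, 19] by a factor of order $\sqrt r$.
- The reason is structural. A representation of nearly minimum rank lies, modulo one small subspace, in a few subspaces of low dimension (Lemmas 7 and 8). Our algorithm exploits this with no logarithmic loss (Theorem 5).
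- The bound in terms of $\psi$ is optimal up to a constant, and the bound in terms of $\kappa$ is optimal up to its logarithm (Theorem 13).

**Organization.** Sec. 2 fixes the model and Sec. 3 gives the algorithm. Sec. 4 derives the graph bounds, Sec. 5 gives the lower bounds, and Sec. 6 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries and Problem Settings

**Preliminaries.** Graphs are finite and simple. For $B\subseteq V$, let $\mathcal N[B]$ consist of $B$ and all its neighbors. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

An *orthonormal representation* [11] of $G=(V,E)$ is a family $U=(u_v)_{v\in V}$ of unit vectors with $u_v\perp u_w$ whenever $v\ne w$ are non-adjacent. Write $U_B=\operatorname{span}\{u_v:v\in B\}$. The rank of $U$ is $r=\dim U_V$, and we identify $U_V$ with $\mathbb R^r$.

Let $d^*(A)$ be the least rank of an orthonormal representation of the induced subgraph $G[A]$, and put $d^*=d^*(V)$. The number $d^*(A)$ lies between the independence number and the clique cover number of $G[A]$. It is monotone in $A$. It is also subadditive, because disjoint sets can be represented in orthogonal spaces. We call $s=r-d^*$ the *excess rank* of $U$.

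### 2.1 Problem setting: Bandits on Graphs

The learner knows $G$, $U$ and the horizon $T$. The mean rewards are $f_v=\langle u_v,\alpha\rangle\in[-1,1]$, with $\alpha$ unknown. In round $t$ the learner plays $v_t$ and observes $f_{v_t}+\eta_t$, where $\eta_t$ is conditionally $1$-sub-Gaussian. With $f^*=\max_vf_v$, the regret is
$$R_T=\sum_{t=1}^T(f^*-f_{v_t}).$$

This is the model of the regret theorems in [16], except that we need no bound on $\|\alpha\|$. For $R$-sub-Gaussian noise, our upper bounds are multiplied by $\max\{1,R\}$. Let $R_T^*(U)$ be the minimax expected regret under independent standard Gaussian noise.

### 2.2 Layouts: Key Intuition

Confidence intervals must hold for all arms at once, which is expensive if the arms fill $\mathbb R^r$. The following notion records that they do not.

**Definition 1 (Layout).** A *layout* of $U$ consists of an integer $m\ge1$, a subspace $L$ of dimension $p$, and a partition of $V$ into $k$ *cells*. Each cell is declared *light* or *heavy*, subject to
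$$\dim U_B\le m\quad(B\text{ light}),\qquad \dim(U_B+L)\le p+m\quad(B\text{ heavy}).$$
If the heavy cells together span $h$ dimensions, the *cost* of the layout is
$$\Gamma=r\big(m+\log(1+k/r)\big)+h\log k+p^2 .$$

## 3 Proposed Algorithm

We explore with volumetric spanners [7]. The next lemma uses the determinant exchange argument of [2]. Its second part limits the effort that can be wasted on any one cell.

**Lemma 2.** Let $X$ be a finite set of vectors spanning $n$ dimensions. There is a multiset $x_1,\dots,x_{2n}$ from $X$, called a *spanner*, such that:

1. $xx^\top\preceq\sum_ix_ix_i^\top$ for all $x\in X$;
2. every subspace of dimension $m$ contains at most $3m$ of the $x_i$.

The algorithm is a form of phased elimination [9]. It takes its confidence schedule from [19], and the nomination of one candidate from each of about $r$ groups from [13]. A bonus inversely proportional to the number of pulls, as in Step 2, appears in [15].

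**Algorithm 1** (input: a layout, $T$, and $\delta\in(0,1)$).

Put $\Lambda=\Gamma+r\log(1/\delta)$. If $T\le\Lambda$, play arbitrarily. Otherwise let $\ell^*$ be the least integer with $4^{\ell^*}\Lambda\ge T$.

Split the light cells into at most $r$ *groups* of at most $\lceil k/r\rceil$ cells each. The heavy cells form one further group. All vertices start *active*. In phase $\ell=1,\dots,\ell^*$ put
$$\epsilon=\epsilon_\ell=2^{-\ell},\qquad \lambda=\log(1/\delta)+3(\ell^*-\ell+1),\qquad n=n_\ell=\lceil(\Gamma+r\lambda)/\epsilon^2\rceil,$$
$$\beta_0=m+\log(1+k/r)+\lambda,\qquad\beta_1=m+\log k+\lambda,\qquad\beta_2=p+\lambda,\qquad t_i=10^4\beta_i/\epsilon^2 .$$
Perform the following steps, stopping at time $T$.

1. **Explore.**
   - Play each member of a spanner of the active light vertices $\lceil t_0\rceil$ times.
   - Play each member of a spanner of the active heavy vertices $\lceil t_1\rceil$ times.
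   - For each heavy cell, consider the polytope of vectors $a$, indexed by its active vertices, with $\|a\|_1\le1$ and $\sum a_vu_v\in L$. Let $Z$ consist of the vectors $\sum a_vu_v$ given by extreme points of these polytopes. For each member $\sum a_vu_v$ of a spanner of $Z$, play each $v$ exactly $\lceil|a_v|t_2\rceil$ times.
   - Compute the least squares estimate $\hat f$ from these plays.
2. **Benchmark.**
   - Form a pool of arms by taking an active maximizer of $\hat f$ from each group that has an active vertex.
   - If $\ell\ge2$, add a *replay arm*. Each pull of it repeats a uniformly random play of the previous benchmark step.
   - Make $n$ pulls. Pull each pool arm once, and then always pull one that maximizes $(S_i+\lambda/\epsilon)/N_i$. Here $S_i$ and $N_i$ are the total reward and number of pulls of arm $i$ in this step.
   - Let $b$ be the average of the $n$ observed rewards.
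3. **Eliminate.** Deactivate every $v$ with $\hat f_v<b-3\epsilon$, unless no active vertex would remain.

The next two lemmas concern one phase, conditionally on the past. Let $\xi_B$ be the largest value of $|\hat f_v-f_v|$ over the active vertices of cell $B$, or $0$ if there are none.

**Lemma 3.** Step 1 takes $O(n)$ rounds. Fix a best active vertex. With probability at least $1-3e^{-\lambda}$, we have $\xi_B\le\epsilon$ for all heavy cells and all cells in the group of that vertex, and
$$\sum_{B\text{ light}}(\xi_B-\epsilon)_+\le\epsilon r/m. \tag{1}$$

**Lemma 4.** Let $\mu^*$ be the largest mean in the pool, and let $\bar f$ be the average of $f_{v_t}$ over Step 2. For every $x\ge1$, with probability at least $1-4e^{-\lambda x}$,
$$b\ge\mu^*-14\epsilon x\qquad\text{and}\qquad|b-\bar f|\le2\epsilon x .$$

Some light cells may be estimated badly. Inequality (1) and Lemma 2 together make this harmless.

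**Theorem 5.** With probability at least $1-\delta$, Algorithm 1 has
$$R_T\lesssim\sqrt{(\Gamma+r\log(1/\delta))\,T}.$$
The same bound holds for $\mathbb E R_T$.

## 4 Towards Interpretable Bounds

We now show that the graph forces a cheap layout.

**Definition 6 (Local ranks).** Let
$$\psi=\max_{C\text{ a clique}}d^*(\mathcal N[C]),\qquad\kappa=\max_{v\in V}d^*(\mathcal N[v]).$$

Thus $1\le\kappa\le\psi\le d^*\le\chi(\overline G)$. If every neighborhood in question is covered by $q$ cliques, the corresponding local rank is at most $q$.

**Lemma 7.** For all $A,B\subseteq V$,
$$d^*\le\dim U_{V\setminus A}+d^*(A)\qquad\text{and}\qquad\dim U_B\le s+d^*(\mathcal N[B]).$$

*Proof.* Keep the vectors outside $A$, and represent $G[A]$ in $d^*(A)$ new dimensions. This gives the first inequality. For the second, take $A=\mathcal N[B]$. Then $U_B\perp U_{V\setminus A}$, so $\dim U_B\le r-d^*+d^*(A)$. ∎

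**Lemma 8.** Every orthonormal representation has a layout of cost $O(d^*\psi+s^2)$, and a layout of cost $O(d^*\kappa^2\log^2(2d^*)+s^2)$.

Applying Theorem 5 to the cheaper of these layouts gives our main result.

**Theorem 9.** Let $U$ be any orthonormal representation of rank $r$ of any graph $G$, and put
$$\Phi=\sqrt{d^*}\,\min\big\{\sqrt\psi,\ \kappa\log(2d^*)\big\}+(r-d^*).$$
For every $T$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$R_T\lesssim\big(\Phi+\sqrt{r\log(1/\delta)}\big)\sqrt T .$$
With $\delta=1/2$ it satisfies $\mathbb ER_T\lesssim\Phi\sqrt T$. In particular, for every representation of minimum rank,
$$\mathbb ER_T\lesssim\sqrt{\chi(\overline G)\,\psi\,T}.$$

**Remark 10.** We always have $\Phi\le r$. The layout into light singletons has cost $O(r\log(eN/r))$, so Theorem 5 also recovers the rate of [8] in our stochastic setting.

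The learner cannot simply replace $U$ by the representation built from a clique cover. That representation expresses only rewards that are constant on each clique of the cover.

### 4.1 Implications of the Regret Bound

In these examples $2\le r\le T$ and $s=O(\sqrt{d^*})$. The lower bounds come from Theorem 13(a). If every $\mathcal N[v]$ is covered by $q$ cliques, then the neighborhoods of a maximal independent set show that $d^*\le\chi(\overline G)\le qd^*$.

**Example 1: Geometric graphs.** Join points of $\mathbb R^j$ whose distance is at most $1$. The neighborhood of a clique lies in a ball of radius $2$, which is covered by $9^j$ balls of radius $1/2$. Hence $\psi\le9^j$. For fixed $j$, every such graph has $R_T^*(U)=\Theta(\sqrt{\chi(\overline G)T})$, however many vertices it has.

**Example 2: Shared tags.** Give each item at most $q\ge1$ tags, and join items that share a tag. Line graphs have $q=2$. Here $\kappa\le q$, so for fixed $q$ the minimax regret is $\sqrt{\chi(\overline G)T}$ up to a factor $O(\log(2\chi(\overline G)))$.

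**Example 3: Nearly complete components.** Take $\chi/2$ disjoint copies of $K_n$ minus an edge. Then $d^*=\chi(\overline G)=\chi$ and $\psi=2$. A representation of minimum rank may use $n$ distinct points of a circle for each copy. For $n\ge2^\chi$, the bounds of [4, 8, 19] are of order at least $\chi\sqrt T$. Theorem 9 gives $\sqrt{\chi T}$.

## 5 Lower Bound

The first ingredient is a set of arms whose difficulty adds up over orthogonal copies.

**Lemma 11.** There is an absolute constant $D_0\ge4$ such that, for each $D\ge D_0$, some finite set $X_D$ of unit vectors in $\mathbb R^D$ has the following property. Let $k\ge4$ and $T\ge kD^2$. Let $U$ be a finite family of unit vectors in $(\mathbb R^D)^k\oplus W$, where $W$ is any Euclidean space. Suppose that:

- each vector has a nonzero component in at most one of the $k$ blocks;
- this component either belongs to $X_D$ or has at most $\sqrt D$ nonzero coordinates;
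- every member of $X_D$ occurs in every block.

Then $R_T^*(U)\ge D\sqrt{kT}/3200$.

The second ingredient lets us place arbitrary vectors in a representation of minimum rank while keeping their neighborhoods simple.

**Lemma 12.** Let $d\ge2$ and let $X\subset\mathbb R^d$ be finite. There is a graph $H$ with $d^*(H)=\chi(\overline H)=d+1$, and an orthonormal representation $(y_z)$ of $H$ in $\mathbb R^d\oplus\mathbb R$, with the following property. For each $x\in X$, the vertices $z$ with $\langle y_z,(x,0)\rangle\ne0$ are covered by two cliques.

**Theorem 13.** There is an absolute constant $c>0$ such that the following hold for all $r\ge2$.

(a) Every representation of rank $r$ has $R_T^*(U)\ge\sqrt{rT}/50$ for all $T\ge r$.

(b) Let $1\le q\le\chi\le r$ be integers. There is a graph with $d^*=\chi(\overline G)=\chi$ in which the neighborhood of every clique is covered by $q$ cliques. It has a representation of rank $r$ with
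$$R_T^*(U)\ge c\big(\sqrt{\chi q}+r-\chi\big)\sqrt T\qquad\text{for all }T\ge r^2.$$

(c) Let $1\le q\le\sqrt r$ be an integer. There is a graph with $d^*=r$ and $\chi(\overline G)\le2r$ in which every $\mathcal N[v]$ is covered by $q$ cliques. It has a representation of minimum rank with
$$R_T^*(U)\ge c\,q\sqrt{rT}\qquad\text{for all }T\ge r^2.$$

Part (a) is a variant of [12, Theorem 1], and we include it for completeness. Parts (b) and (c) show that the terms of $\Phi$ are needed.

**Remark 14.** Taking $q=\chi=r$ in (b) shows that the linear dependence on $\chi(\overline G)$ in [16] cannot be improved without a second parameter. The graphs above do not depend on $T$, and the hard rewards tend to zero as $T$ grows. For large $T$, the lower bounds therefore also hold under any fixed positive bound on $\|\alpha\|$.

## 6 Conclusion and Future Works

For representations of minimum rank, the worst-case regret is of order $\sqrt{\chi(\overline G)\,\psi\,T}$. The lower and upper bounds of [16] correspond, up to a factor $\sqrt{\log T}$, to the extremes $\psi=1$ and $\psi=\chi(\overline G)$.

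We do not know whether the logarithm next to $\kappa$ can be removed. Our results concern regret only, and we do not claim a polynomial running time. As in the theorems of [16], the representation is known to the learner.

## Appendix A: Proofs for Section 3

### Proof of Lemma 2

Work in the span of $X$. Choose the multiset to maximize $\det M$, where $M=\sum x_ix_i^\top$, and put $w(x)=x^\top M^{-1}x$. Replacing $x_i$ by $x$ multiplies the determinant by $(1-w(x_i))(1+w(x))+(x_i^\top M^{-1}x)^2$. Hence
$$(1-w(x_i))(1+w(x))\le1\qquad\text{for all }i\text{ and }x\in X.$$

The numbers $w(x_i)$ have average $1/2$. Choosing $i$ with $w(x_i)\le1/2$ gives $w(x)\le1$, which is part 1. Choosing $x$ with $w(x)\ge1/2$ gives $w(x_i)\ge1/3$ for all $i$.

The sum of $w(x_i)$ over the members lying in an $m$-dimensional subspace is the trace of a matrix of rank at most $m$ between $0$ and $I$. It is therefore at most $m$, which gives part 2. ∎

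### Proof of Lemma 3

*Length.* An extreme point $a$ in Step 1 has at most $m+1$ nonzero entries. Otherwise some nonzero $a'$, supported on these entries, satisfies $\sum a'_vu_v\in L$ and $\sum\operatorname{sign}(a_v)a'_v=0$, since these are at most $m+1$ linear conditions. Then $a\pm ta'$ are both feasible for small $t$, a contradiction.

Since $h,p\le r$, Step 1 thus takes at most $2r\lceil t_0\rceil+2h\lceil t_1\rceil+2p(t_2+m+1)\lesssim n$ rounds.

*Variances.* Let $M=\sum_tu_{v_t}u_{v_t}^\top$, summed over Step 1, and let $e(x)=x^\top M^\dagger\sum_tu_{v_t}\eta_t$. Every active $u_v$ lies in the range of $M$, so $\hat f_v-f_v=e(u_v)$. The plays are fixed at the start of the phase. Hence $e(x)$ is sub-Gaussian with variance proxy $1/t$ whenever $t\,xx^\top\preceq M$. For each $t$, this condition defines a symmetric convex set of vectors $x$.

Let $K_B$ be the convex hull of the vectors $\pm u_v$ for active $v\in B$. By Lemma 2, the condition holds on $K_B$ with $t=t_0$ for light $B$, and with $t=t_1$ for heavy $B$. It also holds on $\operatorname{conv}Z$ with $t=t_2$, because $zz^\top\preceq\sum|a_v|u_vu_v^\top$ when $z=\sum a_vu_v$ and $\|a\|_1\le1$. For heavy $B$ we have $K_B\cap L\subseteq\operatorname{conv}Z$.

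*Nets.* Let $K$ be a symmetric compact convex set spanning at most $j$ dimensions modulo a subspace $L'$. The volume argument in the quotient gives $\mathcal Y\subseteq K$ with $|\mathcal Y|\le5^j$ such that every $x\in K$ can be written as $y+x'/2+z$, with $y\in\mathcal Y$, $x'\in K$ and $z\in L'$. Then $z\in\frac52K$, so
$$\max_K|e|\le2\max_{\mathcal Y}|e|+5\max_{K\cap L'}|e|. \tag{2}$$

*Heavy cells.* Apply (2) to each heavy $K_B$ with $L'=L$, and to $\operatorname{conv}Z$ with $L'=0$. All heavy cells have $\xi_B\le\epsilon$ provided that $|e|\le\epsilon/4$ on the former nets and $|e|\le\epsilon/20$ on the latter. This fails with probability at most
$$2k5^me^{-10^4\beta_1/32}+2\cdot5^pe^{-10^4\beta_2/800}\le e^{-\lambda}.$$

*Light cells.* By (2) with $L'=0$, for $x\ge1$,
$$\Pr(\xi_B>x\epsilon)\le2\cdot5^me^{-10^4\beta_0x^2/8}\le e^{-\beta_0x}.$$
Note that $e^{-\beta_0}=e^{-m-\lambda}r/(r+k)$. A union bound over one light group therefore costs at most $e^{-\lambda}$. Integrating the tail gives
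$$\mathbb E\sum_{B\text{ light}}(\xi_B-\epsilon)_+\le k\epsilon e^{-\beta_0}\le e^{-\lambda}\epsilon r/m .$$
By Markov's inequality, (1) fails with probability at most $e^{-\lambda}$. ∎

### Proof of Lemma 4

The pool has at most $r+2\le3r\le n$ arms, and $n\ge r\lambda/\epsilon^2$. Put $a=\lambda/\epsilon\ge2$ and $z=\epsilon x$. Let $\zeta_t$ be the observed reward minus the mean of the pool arm pulled. It is conditionally sub-Gaussian with variance proxy $2$. For the replay arm this follows from Hoeffding's lemma.

For a best pool arm $i$, the process $\exp(z(N_i\mu^*-S_i)-z^2N_i)$ is a supermartingale. By Ville's inequality it stays below $e^{az}=e^{\lambda x}$, except with probability $e^{-\lambda x}$. On this event the index of that arm is always at least $\mu^*-z$.

Consequently, just before its last pull, every arm $j$ satisfies $S_j+a\ge N_j(\mu^*-z)$. This is trivial if $N_j=0$. The last pull of the arm yields at least $\mu^*-2-|\zeta_t|$. Summing over the pool and using Cauchy–Schwarz,
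$$nb\ge n(\mu^*-z)-3r(a+2)-\Big(3r\sum_t\zeta_t^2\Big)^{1/2}.$$

Conditionally on the past, $\mathbb Ee^{\zeta_t^2/8}\le\sqrt2$. Hence $\sum\zeta_t^2\le8(n+\lambda x)\le16nx$, except with probability $e^{-\lambda x}$. It follows that $b\ge\mu^*-\epsilon x-6\epsilon-7\epsilon x\ge\mu^*-14\epsilon x$.

Finally, $b-\bar f$ is the average of $n$ noise terms $\eta_t$. Therefore $\Pr(|b-\bar f|>2\epsilon x)\le2e^{-2n\epsilon^2x^2}\le2e^{-\lambda x}$. ∎

### Proof of Theorem 5

If $T\le\Lambda$, then $R_T\le2T\le2\sqrt{\Lambda T}$. Otherwise $n_{\ell^*}\ge T$. It then suffices to bound the regret of all $\ell^*$ phases run to completion, with zero noise after time $T$. We will use
$$\sum_{j\le\ell^*}n_j\epsilon_j\lesssim\sum_{j\le\ell^*}2^j\big(\Lambda+r(\ell^*-j+1)\big)\lesssim2^{\ell^*}\Lambda\lesssim\sqrt{\Lambda T}. \tag{3}$$

Call a phase *good* if the conclusions of Lemma 3, and of Lemma 4 with $x=1$, hold. Let $\tau$ be the first phase that is not good, or $\infty$ if there is none. Summing the failure probabilities $7e^{-\lambda}$ gives
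$$\Pr(\tau\le i)\le\delta\,16^{\,i-\ell^*}\qquad(i\le\ell^*). \tag{4}$$
Let $g_j=f^*-\bar f$ be the average gap in the benchmark step of phase $j$. Put $g_0=2$ and $\epsilon_0=1$.

*Good phases.* Suppose that phase $\ell$ is good and starts with an optimal vertex active. The candidate from the group of that vertex has mean at least $f^*-2\epsilon_\ell$. Hence
$$f^*-16\epsilon_\ell\le b\le f^*+2\epsilon_\ell,\qquad g_\ell\le18\epsilon_\ell.$$
The optimal vertex has estimate at least $f^*-\epsilon_\ell\ge b-3\epsilon_\ell$, so it survives. By induction, this reasoning applies to every $\ell<\tau$.

A surviving vertex of cell $B$ has gap at most $20\epsilon_\ell+(\xi_B-\epsilon_\ell)_+$. In particular, heavy survivors have gap at most $20\epsilon_\ell$.

Active sets only shrink. By (1) and part 2 of Lemma 2, the gaps of the members of *any later* light spanner therefore sum to at most
$$40r\epsilon_\ell+3m\cdot\epsilon_\ell r/m=43r\epsilon_\ell.$$
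In phase $j$ each member is played $O(n_j/r)$ times. Put $\rho_j=\epsilon_{\min\{\tau,j\}-1}$. Then Step 1 of phase $j$ always has regret $O(n_j\rho_j)$. When $\rho_j=1$, this holds because all gaps are at most $2$.

If $\tau=\infty$, the total regret is thus $O(\sum_jn_j\epsilon_j)$. Together with (3) and (4), this proves the high-probability bound.

*Expectation.* Let $Y_j=(\mu^*-\bar f)_+$ in phase $j$. Lemma 4 gives $\mathbb EY_j^2\lesssim\epsilon_j^2$. The replay arm has mean $f^*-g_{j-1}$, so $g_j\le g_{j-1}+Y_j$ for $j\ge2$. For $j=1$ this inequality is trivial. Hence
$$g_j\le18\rho_j+\sum_{i\le j}Y_i\mathbf 1\{\tau\le i\}.$$
By (4) and Cauchy–Schwarz,
$$\mathbb E\rho_j+\mathbb Eg_j\lesssim\epsilon_j+\sum_{i\le\ell^*}\epsilon_i4^{\,i-\ell^*}\lesssim\epsilon_j .$$
Phase $j$ has regret $O(n_j(\rho_j+g_j))$, so (3) completes the proof. ∎

## Appendix B: Proof of Lemma 8

### The layout from clique neighborhoods

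The unit sphere of $\mathbb R^\psi$ is covered by $Q=5^\psi$ balls of radius $1/2$, and two unit vectors in one such ball are not orthogonal. So the neighborhood of any clique is covered by $Q$ cliques.

A maximal independent set has at most $d^*$ vertices, and their neighborhoods cover $V$. We can thus partition $V$ into $k\le rQ$ cliques, which will be the cells. By Lemma 7 and subadditivity,
$$\text{any union of }t\text{ cliques spans at most }s+t\psi\text{ dimensions.} \tag{5}$$
Put $m=2\psi$, and call a cell heavy if it spans more than $m$ dimensions.

*The subspace.* Start with $L=0$. While some cell spans more than $2\psi$ dimensions modulo $L$, add its span to $L$. After $t$ additions, (5) gives $2\psi t\le\dim L\le s+t\psi$. Hence $t\psi\le s$, and the process ends with $p\le2s$.

*The heavy cells.* Take a maximal family $C_1,\dots,C_t$ of heavy cells with no edges between them. Their spans are orthogonal, so (5) again gives $t\psi\le s$.

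By maximality, every heavy cell meets some $\mathcal N[C_i]$. It therefore lies in $\mathcal N[\mathcal N[C_i]]$, which is a union of $Q^2$ cliques. By (5),
$$h\le s+tQ^2\psi\le2Q^2s .$$

*The cost.* So far $\Gamma\lesssim r\psi+h\log r+s^2$.

- If $Q^2\ge r^{1/4}$, then $\log r\lesssim\psi$, and so $h\log r\lesssim r\psi$.
- Otherwise $h\log r\le2sr^{1/4}\log r\lesssim s\sqrt r\le s^2+r$.

In both cases $\Gamma\lesssim r\psi+s^2$. Finally, $\psi\le d^*$ gives $r\psi\le d^*\psi+s^2+\psi^2\le2d^*\psi+s^2$.

### The layout from vertex neighborhoods

If $s>d^*$, use a single light cell with $m=r$ and $L=0$. Its cost is $O(r^2)=O(s^2)$. We may therefore assume $r\le2d^*$.

We build, in rounds, a set $S$ of vertices whose vectors are linearly independent, starting from $S=\emptyset$. Each round starts with $J=\emptyset$. As long as possible, add to $J$ a vertex outside $\mathcal N[J]$ whose vector is outside $U_{S\cup J}$. The set $J$ is independent in $G$.

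When no vertex can be added, $U_{V\setminus\mathcal N[J]}\subseteq U_{S\cup J}$. Lemma 7 then gives
$$d^*\le|S|+|J|+\kappa|J|,\qquad\text{that is,}\qquad|J|\ge\frac{d^*-|S|}{\kappa+1}.$$
End the round by adding $J$ to $S$. After $t=\lceil(\kappa+1)\log(2d^*)\rceil$ rounds, we have $d^*-|S|\le d^*e^{-t/(\kappa+1)}<1$. So $L=U_S^\perp$ has dimension at most $s$.

Each $\mathcal N[v]$ contains at most $\kappa$ vertices of any independent set. Hence $|\mathcal N[v]\cap S|\le m:=\kappa t$. Partition $V$ according to the set $\mathcal N[v]\cap S$. This gives $k\le(r+1)^m$ cells, and we declare them all heavy.

The map $x\mapsto(\langle x,u_w\rangle)_{w\in S}$ has kernel $L$, and it sends each cell into a coordinate subspace of dimension at most $m$. We therefore have a layout, and
$$\Gamma\lesssim rm\log(2r)+s^2\lesssim d^*\kappa^2\log^2(2d^*)+s^2. \qquad∎$$

## Appendix C: Proofs for Section 5

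### Proof of Lemma 11

We use the truncation argument from channel resolvability [5], made uniform over adaptive learners. Below, $o(1)$ refers to $D\to\infty$, uniformly in everything else.

*The set.* Let $\gamma$ be the centered Gaussian law with covariance $I_D/D$. Consider the sets $\{\theta:P(\theta)>0\}$, where $P$ is a polynomial of degree at most $2$. They have VC dimension at most $(D+1)^2$. By the Vapnik–Chervonenkis theorem [17], some sample of size $n_0$ from $\gamma$ approximates the measure of all these sets within $O(D\sqrt{\log n_0/n_0})$.

Take $n_0=\lceil e^{D/100}\rceil$, and let $\nu$ be the empirical measure of such a sample. For large $D$,
$$|\nu(P>0)-\gamma(P>0)|\le e^{-D/300}\qquad\text{whenever }\deg P\le2. \tag{6}$$
Let $X_D$ consist of the normalized sample points.

*Two priors.* Let $\gamma'$ be $\gamma$ conditioned on the event
$$\max_{x\in X_D}|\langle x,\theta\rangle|\le\tfrac14\quad\text{and}\quad\|\theta\|_\infty\le\tfrac14D^{-1/4}.$$
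This event fails with probability at most $2n_0e^{-D/32}+2De^{-\sqrt D/32}=o(1)$. Under $\gamma'$, every block component $x$ allowed in the lemma has $|\langle x,\theta\rangle|\le1/4$.

Let $\nu'$ be $\nu$ conditioned on $1/2<\|\theta\|<2$. By (6), this event also has probability $1-o(1)$. Under $\nu'$, some $x\in X_D$ has $\langle x,\theta\rangle\ge1/2$.

*The priors are hard to distinguish.* Put $\epsilon=\frac D{100}\sqrt{k/T}\le\frac1{100}$ and $n=\lfloor2T/k\rfloor$. Consider a deterministic adaptive procedure that makes $n$ queries $x_t$ of norm at most $1$ and observes $y_t=\epsilon\langle x_t,\theta\rangle+\eta_t$. Let $p_\theta(y)$ be the density of the answers, let $p_\gamma$ and $p_\nu$ be its mixtures, and put $w=p_\theta(y)/p_\gamma(y)$.

Under the prior $\gamma$, the posterior is always Gaussian with covariance at most $I_D/D$. By the chain rule for mutual information,
$$\mathbb E\log w\le\tfrac n2\log(1+\epsilon^2/D)\le D/10^4,$$
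where the expectation is over the joint law of $(\theta,y)$. Also $\mathbb E(\log w)_-\le\mathbb E(1/w)=1$. With $A=e^{D/600}$, Markov's inequality gives $\Pr(w>A)\le0.06+o(1)$.

For fixed $y$ the queries are fixed, so $\log w$ is a quadratic polynomial in $\theta$. Integrating (6) over the level sets of $\min\{w,A\}$ gives
$$\frac{p_\nu(y)}{p_\gamma(y)}\ge\int\min\{w,A\}\,d\gamma-Ae^{-D/300}\ge1-\int w\mathbf 1\{w>A\}\,d\gamma-e^{-D/600}.$$
Thus the total variation distance between $p_\gamma$ and $p_\nu$ is at most $\Pr(w>A)+e^{-D/600}$. Passing to $\gamma'$ and $\nu'$ adds $o(1)$. For large $D$, the resulting distance is at most $1/4$.

*Regret.* Let $\alpha=\epsilon(\theta_1,\dots,\theta_k,0)$, with independent $\theta_i\sim\gamma'$. For any learner, some block $j$ is played at most $T/k$ times in expectation. With probability at least $1/2$, it is played at most $n$ times.

Now draw $\theta_j$ from $\nu'$ instead. All mean rewards remain in $[-1,1]$. Condition on the other parameters, the noise outside block $j$, and the learner's randomness. The first $n$ plays in block $j$, padded with zero queries if necessary, form a procedure as above. Their answers determine whether the block is played more than $n$ times.

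So with probability at least $1/4$, block $j$ is still played at most $n\le T/2$ times. Every other play has gap at least $\epsilon/4$. The expected regret is therefore at least $\epsilon T/32=D\sqrt{kT}/3200$. ∎

### Proof of Lemma 12

The graph $\overline H$ will be a finite Borsuk graph. The lower bound on its rank follows the topological method of [10], as applied to orthogonal representations in [1, 6]. The additional task is to find a representation that is compatible with all the hyperplanes $x^\perp$ at once.

We identify a poset with its order complex, and use three classical facts (see [3]).

- *Solomon–Tits:* the poset of nonzero proper subspaces of an $n$-dimensional vector space is $(n-3)$-connected.
- *Quillen's fiber lemma:* an order-preserving map is a homotopy equivalence if the preimage of each set $\{a':a'\ge a\}$ is contractible.
- *Borsuk–Ulam:* a continuous antipodal map $S^a\to S^b$ exists only if $a\le b$.

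*Step 1: a connected target.* For a Euclidean space $W$, let $\mathcal P(W)$ be the poset of pairs $(A,B)$ of nonzero orthogonal subspaces of $W$, ordered by inclusion in both entries. It carries the involution $(A,B)\mapsto(B,A)$.

Consider the projection $(A,B)\mapsto A$. Each fiber $\{(A,B):A\supseteq A_0\}$ is contractible, through the comparisons $(A,B)\ge(A_0,B)\le(A_0,A_0^\perp)$. Hence $\mathcal P(W)$ is $(\dim W-3)$-connected.

*Step 2: an equivariant map.* Discard $0$ from $X$ and add the coordinate vectors. The hyperplanes $x^\perp$ cut $S^{d-1}$ into spherical polytopes, which come in antipodal pairs. For a face $F$ of dimension $j$, put $W_F=\operatorname{span}F\oplus\mathbb R$. This space has dimension $j+2$, so $\mathcal P(W_F)$ is $(j-1)$-connected.

By induction on $j$, we obtain a continuous equivariant map $g:S^{d-1}\to\mathcal P(\mathbb R^{d+1})$ with $g(F)\subseteq\mathcal P(W_F)$ for all $F$. At each step, extend $g$ from $\partial F$ to $F$ for one face in each antipodal pair, and use the involution for the other.

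Take a sufficiently fine antipodally symmetric triangulation that refines the faces. By compactness, $g$ maps the star of each vertex $z$ into the open star of some vertex $(A_z,B_z)$. By equivariance, we can choose these vertices with $A_{-z}=B_z$.

This is a simplicial approximation, so the pairs assigned to the vertices of a simplex form a chain. Moreover, $(A_z,B_z)$ is a vertex of the smallest simplex containing $g(z)$. Hence $A_z\subseteq W_F$ whenever $z\in F$.

*Step 3: the graph.* The vertices of $H$ are those of the triangulation. Distinct vertices $z,z'$ are *non-adjacent* exactly when $z$ and $-z'$ lie in a common simplex. Choose a unit vector $y_z\in A_z$ for each $z$.

Let $z,z'$ be non-adjacent, and let $(A,B)$ be the larger of the pairs assigned to $z$ and $-z'$. Then $y_z\in A$ and $y_{z'}\in A_{z'}=B_{-z'}\subseteq B$. So $(y_z)$ is an orthonormal representation of $H$.

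Fix $x\in X$. If $z\perp x$, then $z$ lies in a face contained in $x^\perp$, so $y_z\perp(x,0)$. The vertices with $\langle z,x\rangle>0$ form a clique, because no simplex has vertices strictly on both sides of $x^\perp$. The same holds for the vertices with $\langle z,x\rangle<0$. These are the two required cliques.

*Step 4: the rank.* Radially projecting the facets of a regular simplex covers $S^{d-1}$ by $d+1$ closed sets, none of which contains an antipodal pair. If the triangulation is fine enough, the vertices in each set form a clique. Thus $\chi(\overline H)\le d+1$.

Conversely, take any orthonormal representation of $H$ in $\mathbb R^n$. For a nonempty simplex $\sigma$, let $P_\sigma$ be the span of the vectors of its vertices. Then $P_\sigma$ and $P_{-\sigma}$ are nonzero and orthogonal. Fix a total order on the subspaces that occur, and give $\sigma$ the label
$$\pm(\dim P_\sigma+\dim P_{-\sigma}-1)\in\{\pm1,\dots,\pm(n-1)\},$$
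with sign $+$ exactly when $P_\sigma$ precedes $P_{-\sigma}$.

Antipodal simplices get opposite labels. Nested simplices whose labels have equal absolute value have the same pair of subspaces, and hence the same label. The labels therefore define an antipodal simplicial map from the barycentric subdivision to the boundary of the $(n-1)$-dimensional cross-polytope, which is $S^{n-2}$. By Borsuk–Ulam, $n\ge d+1$. ∎

### Proof of Theorem 13

**(a)** Run the learner with $\alpha=0$, and let $M=\frac1T\mathbb E\sum_tu_{v_t}u_{v_t}^\top$. There is a vector $\theta$ with
$$\max_v\langle\theta,u_v\rangle=\max_v|\langle\theta,u_v\rangle|=1\qquad\text{and}\qquad\theta^\top M\theta\le1/r.$$
If $M$ is singular, rescale a vector in its kernel. Otherwise let $u$ maximize $u^\top M^{-1}u$ among the $u_v$. This maximum is at least $r$, and $\theta=M^{-1}u/(u^\top M^{-1}u)$ works.

Take $\alpha=\epsilon\theta$ with $\epsilon=\frac18\sqrt{r/T}$. The relative entropy of the history under $0$ with respect to the history under $\alpha$ is at most $1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$.

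The time average of $\langle\theta,u_{v_t}\rangle$ lies in $[-1,1]$ and has mean at most $1/\sqrt r$ under $0$. Under $\alpha$, its mean is therefore at most $1/\sqrt2+1/8$. The expected regret is at least $\epsilon T(7/8-1/\sqrt2)\ge\sqrt{rT}/50$.

**(b)** Put $s=r-\chi$ and $D=\lfloor q/5\rfloor$. Let $k=\lfloor(\chi-1)/D\rfloor\ge4$ if $D\ge D_0$, and $k=0$ otherwise. The graph has the following components, represented in mutually orthogonal spaces:

- $k$ copies of a clique represented by $X_D$, each completely joined to its own independent set of size $D$, represented by the standard basis of $\mathbb R^D$;
- $\chi-kD-1$ isolated vertices;
- one clique represented by $\{\pm1\}^{s+1}/\sqrt{s+1}$.

The rank is $r$. The independence number and the clique cover number both equal $\chi$, so $d^*=\chi$. Each component is covered by at most $q$ cliques.

If $k>0$, then $\chi q\lesssim kD^2\le r^2$, and Lemma 11 gives $R_T^*(U)\gtrsim\sqrt{\chi qT}$. If $k=0$, then $q=O(1)$, and part (a) gives the same bound.

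Next, let $\alpha$ be supported on the last component. After rescaling, the learner becomes a policy on $[-1,1]^{s+1}$ that plays only corners and the origin. By [9, Theorem 24.1], every policy on this cube has expected regret at least $e^{-2}(s+1)\sqrt T/8$ for some parameter in $\{\pm T^{-1/2}\}^{s+1}$. The corresponding mean rewards lie in $[-1,1]$ because $T\ge r^2$. The larger of the two lower bounds proves (b).

**(c)** Put $d=\lfloor q/3\rfloor$ and $D=d^2$. If $D<D_0$, use the edgeless graph and part (a). Otherwise write each $x\in X_D$ as $(x^1,\dots,x^d)$ with $x^i\in\mathbb R^d$. Let $H_i$ be the graph given by Lemma 12 for the set $\{x^i:x\in X_D\}$.

We build a graph $G_0$ with a representation in $(\mathbb R^d\oplus\mathbb R)^d$. Take the disjoint union of $H_1,\dots,H_d$, with $H_i$ represented in the $i$-th summand. Add a clique on $X_D$, representing $x$ by $((x^1,0),\dots,(x^d,0))$. Join $x$ to a vertex of $H_i$ exactly when their vectors are not orthogonal.

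In every representation of $G_0$, the graphs $H_i$ span orthogonal spaces of dimension at least $d+1$. So $d^*(G_0)=d(d+1)$. The graph $G_0$ is covered by $d(d+1)+1$ cliques. The neighborhood of a vertex $x\in X_D$ is covered by $2d+1\le q$ cliques, and that of a vertex of $H_i$ by $d+2\le q$ cliques.

Let $G$ consist of $k=\lfloor r/(d(d+1))\rfloor\ge4$ disjoint copies of $G_0$ and $r-kd(d+1)$ isolated vertices. Then $d^*=r$ and $\chi(\overline G)\le2r$, and our representation has minimum rank.

In each copy, take the $D$ coordinates that carry $X_D$ as a block. A vertex of $H_i$ has at most $d=\sqrt D$ nonzero coordinates in that block. Also $rd^2/4\le kD^2\le r^2$. Lemma 11 now gives $R_T^*(U)\gtrsim d\sqrt{rT}\gtrsim q\sqrt{rT}$. ∎
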